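\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Problem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Lyapunov Spectrum and Unstable Dimension of Large\\ Linear Mean-Field Systems with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider $N$ agents obeying a linear mean-field stochastic differential equation with Brownian and Poisson noise, the expectation being replaced by the empirical mean. The coefficients are bounded and time-invariant, the jumps are uniformly invertible, the equation of one uncoupled agent is irreducible, and the coupling has finite relative degree $r$. First, we decouple the agents up to a perturbation of low rank and a small remainder. Second, for $0<\alpha<1$ we prove that the Lyapunov exponent of index $N^\alpha$ converges to the $L^q$ growth rate of one uncoupled agent, where $q=(1-\alpha)/(1+(r-1)\alpha)$. Third, suppose that an uncoupled agent has a negative top Lyapunov exponent and that its moments start to grow at an order $\kappa<1$. Then the population has $N^{(1-\kappa)/(1+(r-1)\kappa)+o(1)}$ unstable directions, however stable the equation of the mean is. The sum of the positive exponents has the same order, and this limits what a common sampled control can achieve.
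\end{abstract}

\section{Introduction}

\subsection{Notations}

Let $(Z,\nu)$ be a finite measure space. For $i=1,\dots,N$, let $W_i$ be a $d$-dimensional Brownian motion and $\tilde\mu_i$ a compensated Poisson random measure with characteristic measure $\nu$, all independent. To treat both noises at once, put $\Theta=\{1,\dots,d\}\sqcup Z$ and extend $\nu$ by the counting measure. Let $L_i(d\theta,dt)$ be the martingale measure equal to $dW_i^\theta(t)$ on $\{1,\dots,d\}$ and to $\tilde\mu_i(d\theta,dt)$ on $Z$. Either part may be absent. We use the following conventions.

\begin{itemize}
\item $|M|$ is the Hilbert--Schmidt norm of a matrix, $\|M\|$ its operator norm, $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ its singular values, and $\|\wedge^kM\|=\sigma_1(M)\cdots\sigma_k(M)$. Projections are orthogonal.
\item An $nN\times k$ matrix $X$ is split into $n\times k$ blocks $x_1,\dots,x_N$, one for each agent. A bar over a state or a control denotes its average over the agents.
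\item $K$ and $c$ are positive constants that may change from line to line. They depend only on the coefficients and on the fixed parameters $q,v,\beta,\eps$. The constants $K_T,c_T$, and the meaning of ``$N$ large'', may also depend on a time $T$. None of them depends on $N$, on $k$ or on the initial state.
\item Moment inequalities for stochastic integrals (Burkholder--Davis--Gundy, Kunita) are used in their Hilbert space form, with constants independent of the dimension.
\end{itemize}

\subsection{Formulation of Problem}

Tang and Meng \cite{TM} studied linear-quadratic control of a mean-field equation with jumps, and obtained an optimal control that is linear in the state and its expectation. With time-invariant coefficients, their state equation is the large-population model for the system
\begin{equation}\label{eq:ctrl}
\begin{split}
dX_i={}&(AX_i+\bar A\bar X+Bu_i+\bar B\bar u)\,dt\\
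&+\int_\Theta\big(E(\theta)X_i(t-)+\bar E(\theta)\bar X(t-)+F(\theta)u_i+\bar F(\theta)\bar u\big)L_i(d\theta,dt),
\end{split}
\end{equation}
where $X_i\in\RR^n$ and $u_i\in\RR^{n_u}$. The Brownian coefficients $C,\bar C,D,\bar D$ of \cite{TM} are the values of $E,\bar E,F,\bar F$ on $\{1,\dots,d\}$. Without control, \eqref{eq:ctrl} reads
\begin{equation}\label{eq:sys}
dX_i=(AX_i+\bar A\bar X)\,dt+\int_\Theta\big(E(\theta)X_i(t-)+\bar E(\theta)\bar X(t-)\big)L_i(d\theta,dt).
\end{equation}
A constant feedback $u_i=RX_i+\bar R\bar X$ gives an equation of the same form. Our results therefore apply to such closed loops whenever their coefficients satisfy the assumptions below.

Let $\Psi(t)$ be the $nN\times nN$ fundamental matrix of \eqref{eq:sys}. Its Lyapunov exponents are
\[
\lambda^N_k=\lim_{t\to\infty}\frac1t\log\sigma_k(\Psi(t)),\qquad 1\le k\le nN,
\]
where limits in $t$ are taken along the integers. The number of positive exponents is the number of directions that a controller has to stabilize.

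\begin{pro}\label{pro}
For large $N$, determine how many of the exponents $\lambda_k^N$ exceed a given level $v$.
\end{pro}

The answer involves two objects. The first is the fundamental matrix of an uncoupled agent,
\[
d\Phi_i=A\Phi_i\,dt+\int_\Theta E(\theta)\Phi_i(t-)L_i(d\theta,dt),\qquad \Phi_i(0)=I,
\]
through its $L^q$ growth rate (see \cite{Ar84}). Writing $\Phi=\Phi_1$, this is
\[
\gamma(q)=\lim_{t\to\infty}\frac1{qt}\log\EE\|\Phi(t)\|^q,\qquad q>0 .
\]
The second is the coupling kernel
\[
\Gamma(\theta,t)=\big(E(\theta)+\bar E(\theta)\big)e^{(A+\bar A)t}-E(\theta)e^{At}.
\]
The \emph{relative degree} of the coupling is the least integer $r\ge1$ such that $\partial_t^{r-1}\Gamma(\theta,0)E(\theta')\neq0$ on a set of positive $\nu\otimes\nu$ measure. Thus $r=1$ if $\bar E(\theta)E(\theta')\not\equiv0$, and $r=2$ if $\bar E=0$ and $E(\theta)\bar AE(\theta')\not\equiv0$. We put
\[
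\phi_r(x)=\frac{1-x}{1+(r-1)x}.
\]
This is a decreasing bijection of $[0,1]$, equal to its own inverse.

\begin{ass}\label{a1}
The functions $E,\bar E,F,\bar F$ are bounded and measurable. For $\theta\in Z$, the matrix $I+E(\theta)$ is invertible, with inverse bounded in $\theta$.
\end{ass}

\begin{ass}\label{a2}
The relative degree $r$ is finite.
\end{ass}

\begin{ass}\label{a3}
No subspace other than $\{0\}$ and $\RR^n$ is invariant under $A$ and under $E(\theta)$ for $\nu$-almost every $\theta$.
\end{ass}

For $n=1$, the last two assumptions only require that $E\not\equiv0$ and $(\bar A,\bar E)\not\equiv0$. No sign condition is imposed on the coupling or on the jumps.

\begin{lem}\label{lem:crude}
Let Assumption \ref{a1} hold. For large $N$ and all $t\ge0$,
\[
\EE|\Psi(t)|^2+\EE|\Psi(t)^{-1}|^2\le 2nNe^{Kt},\qquad \EE|\Phi(t)|^4+\EE|\Phi(t)^{-1}|^2\le Ke^{Kt}.
\]
\end{lem}

\begin{proof}
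Write \eqref{eq:sys} as $dX=\mathbf AX\,dt+\sum_i\int\mathbf E_i(\theta)X(t-)L_i(d\theta,dt)$. Here $\mathbf E_ix$ has $i$-th block $Ex_i+\bar E\bar x$, and its other blocks vanish. We have
\[
\|\mathbf A\|\le K,\qquad \sum_i\big(|\mathbf E_ix|^2+|\mathbf E_i^\top x|^2\big)\le K|x|^2 .
\]
For $\theta\in Z$, the matrix $I+\mathbf E_i$ is within $KN^{-1/2}$ of a block diagonal matrix with bounded inverse. So $\mathbf R_i=(I+\mathbf E_i^\top)^{-1}$ exists and is bounded for large $N$. Put $\mathbf R_i=I$ on $\{1,\dots,d\}$. Then $Y=(\Psi^\top)^{-1}y$ solves
\[
dY=\Big(-\mathbf A^\top+\sum_i\int\mathbf E_i^\top\mathbf R_i\mathbf E_i^\top d\nu\Big)Y\,dt-\sum_i\int\mathbf R_i\mathbf E_i^\top Y(t-)L_i(d\theta,dt).
\]
By It\^o's formula and the Cauchy--Schwarz inequality, the drifts of $|X|^2$ and $|Y|^2$ are at most $K|X|^2$ and $K|Y|^2$. Gronwall's lemma, summed over a basis, gives the first bound. The same computation applies to $\Phi^{-1}$. The fourth moment bound is the standard one for bounded coefficients.
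\end{proof}

By Lemma \ref{lem:crude} and the Furstenberg--Kesten theorem \cite{Ar}, the exponents in Problem \ref{pro} exist almost surely and are deterministic. Moreover,
\begin{equation}\label{eq:FK}
|\lambda_k^N|\le K,\qquad \lambda^N_1+\dots+\lambda^N_k=\lim_t\frac1t\EE\log\|\wedge^k\Psi(t)\|=\inf_t\frac1t\EE\log\|\wedge^k\Psi(t)\| .
\end{equation}
The limit defining $\gamma(q)$ is also an infimum, by submultiplicativity. The function $\gamma$ is nondecreasing and $q\gamma(q)$ is convex, so $\gamma$ is continuous. Exchanging the infima over $q$ and $t$ shows that $\gamma(0):=\lim_{q\downarrow0}\gamma(q)$ is the top Lyapunov exponent of $\Phi$.

\subsection{Related Development and Contributions of This Paper}

Yong \cite{Y} solved the mean-field linear-quadratic problem by two Riccati equations, one for the fluctuation and one for the mean. Huang, Li and Yong \cite{HLY} treated the infinite horizon, and Tang and Meng \cite{TM} added jumps. See \cite{St} for recent work on stabilizability. This theory concerns second moments of the limiting equation. Whether a finite population inherits the stability of its limit is a separate question, studied for swarms under mean-field feedback in \cite{Sw}.

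The closest earlier work is in physics. Daido \cite{Da} observed that Lyapunov exponents are very sensitive to weak coupling. Takeuchi, Chat\'e, Ginelli, Politi and Torcini \cite{Ta} studied globally coupled maps, a random multiplier model and a Hamiltonian flow, by heuristic and numerical methods. They found a flat spectrum with a band of $O(\log N)$ exponents at each end. Their prediction for the top exponent is, for log-normal multipliers, the growth rate of the first absolute moment. They left a theory of the size of the bands as an open task. Velasco, L\'opez and Paz\'o \cite{VLP} re-examined the top exponent for positive multipliers and related its convergence to a tail index. The rigorous results of Ahmad and Tanzi \cite{AT} concern exponents of observables, with $N\to\infty$ taken before $t\to\infty$. We know of no earlier determination of the upper band for \eqref{eq:sys}, even for scalar agents with Brownian noise.

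Under Assumptions \ref{a1}--\ref{a3}, we prove that
\begin{equation}\label{eq:law}
\lim_{N\to\infty}\lambda^N_{\lfloor N^\alpha\rfloor}=\gamma\Big(\frac{1-\alpha}{1+(r-1)\alpha}\Big),\qquad 0<\alpha<1 .
\end{equation}
It follows that for $\gamma(0)<v<\gamma(1)$, the number of exponents above $v$ is $N^{\phi_r(\kappa)+o(1)}$, where $\gamma(\kappa)=v$. So for these systems the band has polynomial size whenever $\gamma(0)<\gamma(1)$. This does not contradict \cite{Ta}, whose models have discrete time or smooth trajectories. The band is governed by moments of order less than one, which the Riccati equations do not determine.

A heuristic explains the formula. The number $\kappa$ is a tail index of Kesten's type \cite{Ke}: among $N$ agents, about $k$ outgrow $e^{vt}$ by the factor $(N/k)^{1/\kappa}$. To sustain growth in $k$ directions, they must pass $k$ independent signals to other agents through the empirical mean. This uses frequencies up to $k$ and costs a factor $N^{-1}k^{1-r}$. The two factors balance at $k=N^{\phi_r(\kappa)}$. The main difficulty in a proof is to exclude cancellations in polynomially many directions at once.

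Section 2 decouples the agents up to low rank. Section 3 proves the upper bound with a truncated version of the Lyapunov norms of ergodic theory \cite{Ar}. Section 4 proves the lower bound by following an $\ell^q$ volume of $k$-dimensional subspaces. It borrows three devices: Lewis's normalization of subspaces of $\ell^q$ \cite{Le,SZ}; the small-ball method for independent rows \cite{VC,KM}, with the offset symmetrization of \cite{LRS}; and a comparison of two solutions driven by the same noise, in the spirit of the symmetrization arguments for perpetuities \cite{Go}. Section 5 gives the main theorem and its consequences for control.

\section{Decoupling of the Agents up to Low Rank}

In this section Assumptions \ref{a1} and \ref{a2} hold. The agents interact through a channel with a $2n$-dimensional state. Resetting that state to zero changes the flow by a matrix of rank at most $2n$, and frequent resets leave only a weak interaction.

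Fix an integer $T\ge1$ and $h\in(0,1]$. For $t>0$, let $\tau(t)$ be the largest multiple of $h$ strictly below $t$. Given deterministic $n\times k$ matrices $x_1,\dots,x_N$, consider
\begin{equation}\label{eq:reset}
\left\{
\begin{aligned}
dw_i&=Aw_i\,dt+dM_i,\qquad w_i(0)=x_i,\\
dM_i&=\int_\Theta\big(E(\theta)w_i(t-)+s(\theta,t)\big)L_i(d\theta,dt),\\
s(\theta,t)&=\frac1N\sum_{j}\int_{(\tau(t),t)}\Gamma(\theta,t-u)\,dM_j(u).
\end{aligned}\right.
\end{equation}

\begin{lem}\label{lem:rank}
System \eqref{eq:reset} has a unique solution, and it is square integrable. We have $w(T)=\Psi^hX$ for a random matrix $\Psi^h$ that depends only on the noise in $[0,T]$ and satisfies
\[
\rank\big(\Psi(T)-\Psi^h\big)\le 5nT/h .
\]
\end{lem}

\begin{proof}
Keep the first two lines of \eqref{eq:reset}, put $\bar M=N^{-1}\sum_jM_j$, and replace the third line by
\[
s=(E+\bar E)z(t-)-Ez'(t-),\qquad dz=(A+\bar A)z\,dt+d\bar M,\qquad dz'=Az'\,dt+d\bar M .
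\]
This is a linear equation for $(w,z,z')$. If it starts from $(X,\bar x,\bar x)$, then $z'=\bar w$, and $X_i=w_i+z-z'$ solves \eqref{eq:sys} with $\bar X=z$. If instead $(z,z')$ is set to zero at the times $0,h,2h,\dots$, variation of constants shows that it is equivalent to \eqref{eq:reset}.

The flow of the extended equation on $[0,T]$ is a product of $\lceil T/h\rceil$ matrices, one for each interval between these times. The resets insert a projection of corank $2n$ before each factor. They therefore change the product by a matrix of rank at most $2n\lceil T/h\rceil\le4nT/h$. The common term $z(T)-z'(T)$ adds at most $n$ to the rank.
\end{proof}

For a predictable signal $a(\theta,t)$, let $\xi_i[a]$ solve
\[
d\xi=A\xi\,dt+\int_\Theta\big(E(\theta)\xi(t-)+a(\theta,t)\big)L_i(d\theta,dt),\qquad\xi(0)=0,
\]
and put $\|a\|_*^2=\sup_{t\le T}\EE\int|a(\theta,t)|^2\nu(d\theta)$. By linearity and Gronwall's lemma,
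\begin{equation}\label{eq:xi}
w_i=\Phi_ix_i+\xi_i[s],\qquad \sup_{t\le T}\EE|\xi_i[a](t)|^2\le K_T\|a\|_*^2 .
\end{equation}
The signal that a set $J$ of agents would emit if they were uncoupled is
\begin{equation}\label{eq:sJ}
s_J(\theta,t)=\frac1N\sum_{j\in J}\int_{(\tau(t),t)}\int_\Theta\Gamma(\theta,t-u)E(\theta')\Phi_j(u-)x_j\,L_j(d\theta',du).
\end{equation}

\begin{lem}\label{lem:signal}
For large $N$, uniformly in $h$ and $J$,
\[
\|s-s_J\|_*^2\le K_TN^{-2}h^{2r-1}\Big(\sum_{j\notin J}|x_j|^2+\frac1N\sum_{j}|x_j|^2\Big).
\]
In particular, with $D=\operatorname{diag}(\Phi_1(T),\dots,\Phi_N(T))$, every $n\times n$ block of $\Psi^h-D$ satisfies
\begin{equation}\label{eq:block}
\EE|(\Psi^h-D)_{ij}|^2\le K_TN^{-2}h^{2r-1}.
\end{equation}
\end{lem}

\begin{proof}
By Taylor's formula and the definition of $r$,
\begin{equation}\label{eq:taylor}
\|\Gamma(\theta,t)E(\theta')\|\le Kt^{r-1}\quad\text{for } 0\le t\le1\text{ and almost every }(\theta,\theta').
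\end{equation}
The $L_j$ are orthogonal, so It\^o's isometry gives $\|s_J\|_*^2\le K_TN^{-2}h^{2r-1}\sum_{j\in J}|x_j|^2$.

Let $s_{\rm all}$ correspond to the set of all agents. Then $s-s_{\rm all}$ is given by \eqref{eq:sJ}, summed over all $j$, with $E\Phi_jx_j$ replaced by $E\xi_j[s]+s$. Since $\Gamma$ is bounded for $t\le 1$, \eqref{eq:xi} gives $\|s-s_{\rm all}\|_*^2\le K_TN^{-1}\|s\|_*^2$. Hence $\|s\|_*\le2\|s_{\rm all}\|_*$ for large $N$. The first claim follows from $s-s_J=(s-s_{\rm all})+s_{J^c}$.

For \eqref{eq:block}, take $J=\emptyset$, $x_j=I$ and all other blocks zero, and use \eqref{eq:xi}.
\end{proof}

\begin{rmk}
Assumption \ref{a2} cannot be dropped from \eqref{eq:law}. If $r=\infty$, then $\Gamma(\theta,t)E(\theta')\equiv0$ by analyticity, and a single reset at time $0$ gives $s\equiv0$. The proof of Lemma \ref{lem:rank} then shows that $\Psi(T)-D$ has rank at most $3n$ for every $T$. So at most $3n$ exponents exceed $\gamma(0)$.
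\end{rmk}

\section{Upper Bound for the Lyapunov Spectrum}

We give each agent a random weight that depends on its past and future noise. In the weighted norm, most of the uncoupled agents contract at each step.

\begin{thm}\label{thm:upper}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $0<q<1$ and $v>\gamma(q)$. Then, for large $N$,
\[
\sum_k(\lambda_k^N-v)^+\le KN^{\phi_r(q)}\log N .
\]
\end{thm}

\begin{proof}
Fix an integer $T$ such that $\EE(2e^{-vT}\|\Phi(T)\|)^q<1$. Put
\[
\alpha=\phi_r(q),\qquad h=N^{-\alpha},\qquad\Lambda=N^{(1-\alpha)/q}.
\]
Extend the noise to negative times. For $l\in\mathbb Z$, let $\Psi_l$ and $\Phi_{i,l}$ be the transition matrices over $[lT,(l+1)T]$, and put $a_{i,l}=2e^{-vT}\|\Phi_{i,l}\|$. Define
\[
f_{i,l}=\sup_{m\ge l}\ \prod_{l\le l'<m}a_{i,l'},\qquad b_{i,l}=\sup_{m\le l}\ \prod_{m\le l'<l}a_{i,l'} .
\]
Both are at least $1$. Bounding the suprema by sums gives $\EE f_{i,l}^q+\EE b_{i,l}^q\le K$. Also,
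\begin{equation}\label{eq:fb}
a_{i,l}f_{i,l+1}\le f_{i,l},\qquad a_{i,l}b_{i,l}\le b_{i,l+1}.
\end{equation}
Let $\hat f=\min(f,\Lambda)$ and $\hat b=\min(b,\Lambda)$, and set
\[
P_l=\operatorname{diag}\big((\hat f_{i,l}/\hat b_{i,l})^{1/2}I_n\big)_{i\le N},\qquad G_l=e^{-vT}P_{l+1}\Psi_lP_l^{-1}.
\]
The $G_l$ have a common law, their product is $G_{l-1}\cdots G_0=e^{-vlT}P_l\Psi(lT)P_0^{-1}$, and $\|P_l^{\pm1}\|\le\Lambda^{1/2}$. So \eqref{eq:FK} gives
\begin{equation}\label{eq:onestep}
T\sum_k(\lambda_k^N-v)^+\le\EE\sum_j\log^+\sigma_j(G_0)\le\EE\big[\mathcal N\log^+\|G_0\|\big],
\end{equation}
where $\mathcal N$ is the number of singular values of $G_0$ above $1$.

Call agent $i$ exceptional if $f_{i,0}>\Lambda$ or $b_{i,1}>\Lambda$. The expected number of exceptional agents is at most $KN\Lambda^{-q}$. For any other agent, \eqref{eq:fb} with $l=0$ also holds for $\hat f$ and $\hat b$. Its block in $e^{-vT}P_1DP_0^{-1}$ therefore has norm at most $1/2$.

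Next put $\Delta=e^{-vT}P_1(\Psi^h-D)P_0^{-1}$. Then
\[
|\Delta|^2\le K\sum_{i,j}\hat f_{i,1}\,|(\Psi^h-D)_{ij}|^2\,\hat b_{j,0}.
\]
The three factors depend on the noise after $T$, in $[0,T]$ and before $0$ respectively, so they are independent. Since $\EE\hat f_{i,1}$ and $\EE\hat b_{j,0}$ are at most $K\Lambda^{1-q}$, \eqref{eq:block} gives $\EE|\Delta|^2\le K\Lambda^{2-2q}h^{2r-1}$.

By Lemma \ref{lem:rank}, $G_0$ is the sum of three matrices. The first has norm at most $1/2$. The second has rank at most $5nT/h$ plus $n$ times the number of exceptional agents. The third is $\Delta$, which has at most $4|\Delta|^2$ singular values above $1/2$. By Weyl's inequalities,
\[
\EE\mathcal N\le K\big(N\Lambda^{-q}+h^{-1}+\Lambda^{2-2q}h^{2r-1}\big)\le KN^\alpha,
\]
because $(1-q)(1-\alpha)/q=r\alpha$. Finally, $\log^+\|G_0\|\le K\log N+N^{-2}\|\Psi(T)\|$ and $\mathcal N\le nN$. The theorem follows from \eqref{eq:onestep} and Lemma \ref{lem:crude}.
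\end{proof}

\section{Lower Bound for the Lyapunov Spectrum}

Throughout this section, Assumptions \ref{a1}--\ref{a3} hold and $q\in(0,1)$ is fixed. We follow the $\ell^q$ volume of a $k$-dimensional subspace. While the subspace is spread over many more than $k$ agents, its volume grows at least at the rate $\gamma(q)$ per dimension. When a fixed fraction of it is concentrated on about $k$ agents, the coupling spreads that part over the whole population, which gives a much larger gain.

\subsection{Auxiliary Results}

\begin{lem}\label{lem:irr}
\textup{(a)} For nonzero $x,y\in\RR^n$, we have $\int_0^1\EE(y^\top\Phi(t)x)^2dt>0$.

\textup{(b)} For every integer $T\ge1$ and every matrix $x$ with $n$ rows, $\EE|\Phi(T)x|^q\ge ce^{q\gamma(q)T}|x|^q$.
\end{lem}

\begin{proof}
(a) The matrix $\Sigma(t)=\EE[\Phi(t)xx^\top\Phi(t)^\top]$ solves $\dot\Sigma=A\Sigma+\Sigma A^\top+\int E\Sigma E^\top d\nu$. Let $\mathcal K$ be the common kernel of the $\Sigma(t)$, $0\le t\le1$. For $y\in\mathcal K$, the identity $y^\top\dot\Sigma y=0$ gives $E(\theta)^\top y\in\mathcal K$ for almost every $\theta$. Then $\dot\Sigma y=0$ gives $A^\top y\in\mathcal K$. So $\mathcal K^\perp$ is an invariant subspace containing $x$, and $\mathcal K=\{0\}$ by Assumption \ref{a3}.

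(b) By (a) and compactness, $\int_0^1\EE|y^\top\Phi(t)x|^qdt\ge c$ for all unit vectors $x,y$. The matrix $\Phi(T+t)$ has the law of $\Phi'(T)\Phi(t)$, where $\Phi'$ is an independent copy of $\Phi$. Taking for $y$ a top right singular vector of $\Phi'(T)$, we get
\[
\int_0^1\EE|\Phi(T+t)x|^qdt\ge c\,\EE\|\Phi(T)\|^q\ge ce^{q\gamma(q)T}.
\]
The left side is at most $K\EE|\Phi(T)x|^q$. This proves (b) for vectors. For a matrix $x$, apply it to $xe$, where $e$ is a unit vector with $|xe|\ge|x|/\sqrt n$.
\end{proof}

\begin{lem}\label{lem:ulln}
Let $(y_j)$ be a family of at most $N$ independent random $n\times k$ matrices, $N\ge2$, and let $b>0$. With probability at least $1-1/N$, all $k\times k$ matrices $Q$ satisfy
\[
\sum_j|y_jQ|^q\ge c\sum_j\EE\min(|y_jQ|^q,b)-Kbk\log N .
\]
\end{lem}

\begin{proof}
Let $|\cdot|_\infty$ be the maximum norm. For $g\in\mathbb Q^k$ put $f_j(g)=\mathbf 1\{|y_jg|_\infty>1\}$, and let $\Delta=\sup_g\sum_j(\EE f_j(g)-3f_j(g))$. Let $f_j'$ be independent copies and $\epsilon_j$ independent symmetric signs. Note that $f'-3f=2(f'-f)-(f+f')$. Jensen's inequality and symmetry give
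\[
\EE e^{\Delta/2}\le\EE\sup_g\exp\sum_j\Big(\epsilon_j(f_j'-f_j)(g)-\tfrac12(f_j+f_j')(g)\Big).
\]
For fixed $g$ and fixed samples, the average of the exponential over the signs is at most $1$, since $\cosh t\le e^{t^2/2}$. The values $(f_j(g),f_j'(g))_j$ are determined by which of at most $4nN$ points of $\RR^k$ lie in the half-space $\{p:\langle p,g\rangle>1\}$. Half-spaces have Vapnik--Chervonenkis dimension $k+1$, so there are at most $(4nN+1)^{k+1}$ possibilities. Hence $\EE e^{\Delta/2}\le(4nN+1)^{k+1}$, and $\Delta\le Kk\log N$ with probability at least $1-1/N$.

On this event, apply the bound to $g/t$, first for rational $t>0$ and then for all $t>0$ by right continuity. Integrating against $d(t^q)$ over $0<t^q<b$ gives
\[
\sum_j|y_jg|_\infty^q\ge\tfrac13\sum_j\EE\min(|y_jg|_\infty^q,b)-Kbk\log N .
\]
By continuity this holds for all $g\in\RR^k$. Take $g=Q\zeta$ and average over a standard Gaussian vector $\zeta$. For a fixed matrix $y$, the mean of $|yQ\zeta|_\infty^q$ is at most $|yQ|^q$, while $|yQ\zeta|_\infty\ge|yQ|/\sqrt n$ with probability at least $1/4$. The claim follows.
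\end{proof}

For an $nN\times k$ matrix $X$ and $1\le m\le k$, define
\[
V(X)=\inf_{|\det G|=1}\frac1k\sum_j|x_jG|^q,\qquad U_m(X)=\min_{\rank Q\ge m}\frac1k\sum_j|x_jQ|^q .
\]
Here $G$ ranges over $k\times k$ matrices and $Q$ over projections of $\RR^k$. For invertible $G$, we have $V(XG)=|\det G|^{q/k}V(X)$. Call $X$ \emph{normalized} if $V(X)=1$ and
\begin{equation}\label{eq:lewis}
\sum_j|x_j|^{q-2}x_j^\top x_j=I_k ,
\end{equation}
where zero blocks contribute zero.

\begin{lem}\label{lem:vol}
\textup{(a)} If $X$ has rank $k$, then $XG$ is normalized for some invertible $G$. Moreover, $V(X)\le N\det(X^\top X)^{q/(2k)}$.

\textup{(b)} If $X$ is normalized, then $\sum_j|x_j|^q=k$, $|x_j|^q\le n$ and $\sigma_k(X)^q\ge1/N$.

\textup{(c)} For every $X$, we have $\log V(X)\ge\frac1k\sum_{m=1}^k\log U_m(X)$ and $U_m(X)\ge\sigma_k(X)^q/k$.

\textup{(d)} If $\rank(X-Y-R)\le\rho$, where $R$ has blocks $r_j$, then $U_{m+\rho}(X)\ge U_m(Y)-\frac1k\sum_j|r_j|^q$.
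\end{lem}

\begin{proof}
(a) The function of $G$ is coercive, so the infimum is attained and positive. After a change of basis and a scaling, it is attained at $G=I$ and equals $1$. Differentiating along traceless directions shows that the sum in \eqref{eq:lewis} is a multiple of $I_k$, and its trace is $k$. For the upper bound, take $G$ proportional to $(X^\top X)^{-1/2}$.

(b) The $j$-th term of \eqref{eq:lewis} has trace $|x_j|^q$, rank at most $n$ and norm at most $1$. For a unit vector $e$,
\[
1=\sum_j|x_j|^{q-2}|x_je|^2\le\sum_j|x_je|^q\le N|Xe|^q.
\]

(c) Let $Q$ project onto the first $m$ left singular vectors of $G$. Then $|x_jG|\ge\sigma_m(G)|x_jQ|$, so $\frac1k\sum_j|x_jG|^q\ge\sigma_m(G)^qU_m(X)$. Take the geometric mean over $m$. The second claim follows from $\sum_j|x_je|^q\ge|Xe|^q$.

(d) The range of a projection $Q$ of rank at least $m+\rho$ contains the range of a projection $Q'$ of rank $m$ with $(X-Y-R)Q'=0$. Then $|x_jQ|^q\ge|x_jQ'|^q\ge|y_jQ'|^q-|r_j|^q$.
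\end{proof}

\subsection{Growth of the Volume}

Put $\delta=\min\{q,(1-\phi_r(q))/2\}$. Fix $\beta\in(0,\phi_r(q))$ so close to $\phi_r(q)$ that
\begin{equation}\label{eq:beta}
0<\eps:=1-q-\beta\big(1+(r-1)q\big)\le\delta/4 .
\end{equation}
Fix an integer $T\ge1$ and set
\[
k=\lfloor N^\beta\rfloor,\qquad \ell=\log N,\qquad h=\lceil\ell^2\rceil/k,\qquad b=\ell^{-3},\qquad\eta=N^{-1}k^{1-r}.
\]
Then $N\eta^q/k=(1+o(1))N^\eps$. We write $a\lesssim a'$ if $a\le\ell^{K_T}a'$ for large $N$.

Let $X$ be a deterministic normalized $nN\times k$ matrix. All the estimates below hold for large $N$, uniformly in $X$. Put $p_j=|x_j|^q$ and split the agents into
\[
J_1=\{p_j>\ell^{-4}\},\qquad J_2=\{N^{-\delta}<p_j\le\ell^{-4}\},\qquad J_3=\{p_j\le N^{-\delta}\}.
\]
Let $J=J_1\cup J_2$, and let $\varrho=\frac1k\sum_{j\in J_1}p_j$ be the concentrated fraction. By Lemma \ref{lem:vol}(b),
\begin{equation}\label{eq:sizes}
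\#J\le kN^\delta\le N^{1-\delta},\qquad\sum_j\big(|x_j|^2+|x_j|^4\big)\le Kk,\qquad\sum_{j\in J_3}|x_j|^2\le kN^{-\delta/q}.
\end{equation}

We approximate $\Psi^hX$ by the matrix $Y$ with blocks
\[
y_j=\Phi_j(T)x_j\quad(j\in J),\qquad y_j=\Phi_j(T)x_j+\xi_j[s_J](T)\quad(j\in J_3).
\]
Let $\mathscr G$ be generated by the $L_j$ with $j\in J$. Given $\mathscr G$, the signal $s_J$ is deterministic, and the pairs $(\Phi_j(T),\xi_j[s_J](T))$, $j\in J_3$, are independent with a common law. Let $(\Phi_*,\xi_*)$ be one of these pairs, and put
\[
\mathcal E_Q(x)=\EE\big[\min\big(|(\Phi_*x+\xi_*)Q|^q,b\big)\,\big|\,\mathscr G\big].
\]

\begin{lem}\label{lem:good}
There is an event $\Omega_0$ with $\PP(\Omega_0)\ge1-N^{-c}$ on which
\begin{equation}\label{eq:good1}
\|\Psi(T)^{-1}\|\le N,\qquad\sum_jp_j\|\Phi_j(T)^{-1}\|^q\le e^{KT}k,\qquad\sum_j|w_j(T)-y_j|^q\le kN^{-\delta/10},
\end{equation}
and on which every projection $Q$ satisfies
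\begin{align}
\sum_{j\in J_2}|y_jQ|^q&\ge c\sum_{j\in J_2}\EE\min(|\Phi(T)x_jQ|^q,b)-Kk\ell^{-2},\label{eq:good2}\\
\sum_{j\in J_3}|y_jQ|^q&\ge c\sum_{j\in J_3}\mathcal E_Q(x_j)-Kk\ell^{-2}.\label{eq:good3}
\end{align}
\end{lem}

\begin{proof}
The first bound in \eqref{eq:good1} follows from Lemma \ref{lem:crude} and Markov's inequality. The second follows from Chebyshev's inequality, since the sum has mean at most $Ke^{KT}k$ and variance at most $K_Tk$.

For the third, note that $N^{-2}h^{2r-1}k\lesssim\eta^2$. Lemma \ref{lem:signal}, \eqref{eq:sizes} and $\delta\le q$ give $\|s\|_*^2\lesssim\eta^2$ and $\|s-s_J\|_*^2\lesssim\eta^2N^{-\delta/q}$. By \eqref{eq:xi}, Jensen's inequality and \eqref{eq:beta},
\[
\EE\sum_j|w_j(T)-y_j|^q\lesssim N^{1-\delta}\eta^q+N^{1-\delta/2}\eta^q\lesssim kN^{-\delta/4}.
\]
Markov's inequality gives the third bound. Finally, \eqref{eq:good2} is Lemma \ref{lem:ulln}, and \eqref{eq:good3} is the same lemma applied conditionally on $\mathscr G$.
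\end{proof}

The next lemma shows that the coupling cannot cancel the growth of the uncoupled agents.

\begin{lem}\label{lem:noloss}
On $\Omega_0$, every $m\ge k/\ell$ satisfies $U_m(Y)\ge e^{-KT}(m/k)^2$. If also $m\ge2\varrho k$, then $U_m(Y)\ge ce^{q\gamma(q)T}m/k$.
\end{lem}

\begin{proof}
We have $\min(a,b)\ge a-a^2/b$ for $a\ge0$, and $\ell^{-4}/b\to0$. So Lemma \ref{lem:irr}(b) gives, for large $N$,
\begin{equation}\label{eq:trunc}
\EE\min(|\Phi(T)x|^q,b)\ge ce^{q\gamma(q)T}|x|^q\qquad\text{whenever }|x|^q\le2\ell^{-4}.
\end{equation}
Let $Q$ be a projection of rank at least $m$, and let $j_0$ minimize $\mathcal E_Q(x_j)$ over $j\in J_3$. The function $x\mapsto\min(|x|^q,b)$ is even and subadditive. Comparing the initial states $x_j$ and $x_{j_0}$ under the same noise eliminates $\xi_*$. Thus, for $j\in J_3$,
\[
2\mathcal E_Q(x_j)\ge\mathcal E_Q(x_j)+\mathcal E_Q(x_{j_0})\ge ce^{q\gamma(q)T}|(x_j-x_{j_0})Q|^q ,
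\]
where we used \eqref{eq:trunc} and the independence of $\Phi_*$ from $\mathscr G$.

Let $Q'$ project onto the intersection of the range of $Q$ with $\ker x_{j_0}$. Its rank is at least $m-n$, and both $|(x_j-x_{j_0})Q|$ and $|x_jQ|$ are at least $|x_jQ'|$. Put $\omega_j=|x_j|^{q-2}|x_jQ'|^2$. Then $\omega_j\le|x_jQ'|^q\le p_j$, and $\sum_j\omega_j\ge m-n$ by \eqref{eq:lewis}. From \eqref{eq:good2}, \eqref{eq:good3} and \eqref{eq:trunc},
\[
\sum_{j\notin J_1}|y_jQ|^q\ge ce^{q\gamma(q)T}\sum_{j\notin J_1}\omega_j-Kk\ell^{-2}.
\]
If $\sum_{J_1}\omega_j\le m/2$, the right side is at least $ce^{q\gamma(q)T}m$ for large $N$. This case always occurs when $m\ge2\varrho k$. Otherwise, the Cauchy--Schwarz inequality and \eqref{eq:good1} give
\[
\sum_{j\in J_1}|y_jQ|^q\ge\sum_{j\in J_1}\frac{\omega_j}{\|\Phi_j(T)^{-1}\|^q}\ge\frac{(\sum_{J_1}\omega_j)^2}{\sum_jp_j\|\Phi_j(T)^{-1}\|^q}\ge\frac{m^2}{4e^{KT}k}.
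\]
Both claims follow.
\end{proof}

We now show that a concentrated subspace gains a power of $N$. This is the only place where the nonvanishing in the definition of $r$ is used.

\begin{lem}\label{lem:gain}
Suppose that $\varrho>1/T$. There is an event $\Omega_1$ with $\PP(\Omega_1)\ge c_T$ such that, on $\Omega_0\cap\Omega_1$, we have $U_m(Y)\ge N^{\eps/2}$ for all $m\ge(1-c_T)k$.
\end{lem}

\begin{proof}
\emph{Step 1: testing the signal at frequency $k$.} Write $\Gamma_0(\theta)=\partial_t^{r-1}\Gamma(\theta,0)$. By the definition of $r$, the matrix $(\int\Gamma_0^\top\Gamma_0\,d\nu)E(\theta')$ is nonzero on a set of positive measure. So we can choose $e(\theta)=\Gamma_0(\theta)e_0$, with $e_0\in\RR^n$ and $\int|e|^2d\nu=1$, such that the row vector
\[
H(\theta',t)=\int_\Theta e(\theta)^\top\Gamma(\theta,t)E(\theta')\,\nu(d\theta)
\]
has $H_0(\theta'):=\partial_t^{r-1}H(\theta',0)\ne0$ on a set of positive measure. The lower derivatives of $H$ vanish at $t=0$ for almost every $\theta'$.

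Fix $\psi\in C_c^\infty(0,1)$ with $\int(\psi^{(r)})^2=1$, and put $\psi_a(t)=\psi(kt-a)$ for $0\le a<k$. The functions $k^{1/2-r}\psi_a^{(r)}(t)e(\theta)$ are orthonormal on $\Theta\times[0,T]$. Let $S$ be the $k\times k$ matrix whose $a$-th row is
\[
k^{1/2-r}\int_0^T\!\!\int_\Theta\psi_a^{(r)}(t)\,e(\theta)^\top s_J(\theta,t)\,\nu(d\theta)\,dt .
\]
By Bessel's inequality, every $Q$ satisfies
\begin{equation}\label{eq:bessel}
\int_0^T\!\!\int_\Theta|s_JQ|^2\,d\nu\,dt\ge|SQ|^2 .
\end{equation}
Integrating by parts $r$ times gives
\[
\int_u^\infty\psi_a^{(r)}(t)H(\theta',t-u)\,dt=(-1)^r\Big(\psi_a(u)H_0(\theta')+\int_u^\infty\psi_a(t)\,\partial_t^rH(\theta',t-u)\,dt\Big),
\]
and the last integral is $O(1/k)$ for $0\le u\le1$. Since $h$ is a multiple of $1/k$, the function $\tau$ is constant on the support of each $\psi_a$. The stochastic Fubini theorem applied to \eqref{eq:sJ} therefore yields
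\begin{equation}\label{eq:S}
S=(-1)^r\eta k^{-1/2}(\Xi+\Xi'),\qquad\Xi=\sum_{j\in J}\zeta_jx_j .
\end{equation}
Here $\zeta_j$ is the $k\times n$ matrix whose $a$-th row is
\[
\int_0^1\!\!\int_\Theta\psi_a(u)H_0(\theta)\Phi_j(u-)L_j(d\theta,du).
\]
Each row of $\Xi'$ comes from the $O(1/k)$ term, integrated over a time interval of length at most $h$. Hence
\begin{equation}\label{eq:rem}
\EE|\Xi'|^2\le k\cdot Kk^{-2}h\sum_j|x_j|^2\le Kh .
\end{equation}

\emph{Step 2: singular values of $\Xi$.} The $\zeta_j$ are independent, identically distributed and centered. For large $k$,
\begin{equation}\label{eq:zeta}
\EE|\zeta_j|^4\le K,\qquad\EE\zeta_j\zeta_j^\top\le\frac KkI_k,\qquad cI_n\le\EE\zeta_j^\top\zeta_j\le KI_n .
\end{equation}
The upper bounds follow from Kunita's inequality and It\^o's isometry, because the $\psi_a$ are bounded and have disjoint supports of length at most $1/k$. For the lower bound, as $k\to\infty$,
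\[
\EE\zeta_j^\top\zeta_j\longrightarrow\Big(\int\psi^2\Big)\int_0^1\!\!\int_\Theta\EE\big[\Phi(u)^\top H_0^\top H_0\Phi(u)\big]\,d\nu\,du ,
\]
and the limit is positive definite by Lemma \ref{lem:irr}(a).

The matrix $\sum_{J_1}|x_j|^{q-2}x_j^\top x_j$ has eigenvalues in $[0,1]$ and trace greater than $k/T$. So at least $k_1=\lceil k/(2T)\rceil$ of its eigenvalues are at least $1/(2T)$. Since $|x_j|\gtrsim1$ on $J_1$, the matrix $\sum_Jx_j^\top x_j$ has $k_1$ eigenvalues that are $\gtrsim1$. Hence there is a deterministic $k\times k_1$ matrix $G$ with
\[
\|G\|\lesssim1,\qquad\sum_{j\in J}(x_jG)^\top(x_jG)=I_{k_1}.
\]
In particular, $\sum_J|x_jG|^2=k_1$ and $|x_jG|^2\le n$ for $j\in J$.

Put $R_j=\zeta_jx_jG$ and $R=\sum_JR_j=\Xi G$. By \eqref{eq:zeta},
\[
cI_{k_1}\le\EE R^\top R\le KI_{k_1},\qquad\EE RR^\top\le K\frac{k_1}kI_k,\qquad\sum_J\EE|R_j|^4\le Kk_1 .
\]
In the expansion of $\EE\tr[(R^\top R)^2]$, only terms whose indices are equal in pairs survive. For the crossing pairing, use $\tr[(R_i^\top R_j)^2]\le|R_i^\top R_j|^2$. This gives
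\[
\EE\tr\big[(R^\top R)^2\big]\le\tr\big[(\EE R^\top R)^2\big]+2\tr\big[(\EE RR^\top)^2\big]+\sum_J\EE|R_j|^4\le Kk_1 .
\]
So a uniformly chosen one of the $k_1$ singular values of $R$ has second moment at least $c$ and fourth moment at most $K$. By the Paley--Zygmund inequality, the expected fraction of singular values above some $c>0$ is at least $c$. Therefore, with probability at least $c$, at least $ck_1$ of them exceed $c$.

Now $\sigma_j(\Xi)\ge\sigma_j(R)/\|G\|$. By \eqref{eq:rem}, $\|\Xi'\|\le h^{1/4}$ with probability $1-o(1)$. In view of \eqref{eq:S}, with probability at least $c$ the matrix $S$ has at least $ck_1$ singular values that are $\gtrsim\eta k^{-1/2}$. On this event, by interlacing,
\begin{equation}\label{eq:SQ}
|SQ|^2\gtrsim\eta^2\qquad\text{for every projection $Q$ of rank at least }(1-c_T)k .
\end{equation}

\emph{Step 3: reception by the agents in $J_3$.} By Kunita's inequality, \eqref{eq:taylor} and \eqref{eq:sizes},
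\[
\EE|\xi_*|^4\le K_T\EE\int_0^T\!\!\int_\Theta|s_J|^4\,d\nu\,dt\le K_TN^{-4}h^{4r-4}\big((hk)^2+hk\big)\lesssim\eta^4 .
\]
So $\EE[|\xi_*|^4\mid\mathscr G]\lesssim\eta^4$ with probability at least $1-1/\ell$. Let $\Omega_1$ be the event on which this bound and \eqref{eq:SQ} both hold.

Given $\mathscr G$, the process $\xi_j[s_J]$ is centered for $j\in J_3$. In It\^o's formula for $|\xi_j[s_J]Q|^2$, the cross term between $E\xi_j[s_J]Q$ and $s_JQ$ thus has zero conditional mean. It follows that
\[
\EE\big[|\xi_*Q|^2\,\big|\,\mathscr G\big]\ge e^{-2\|A\|T}\int_0^T\!\!\int_\Theta|s_JQ|^2\,d\nu\,dt .
\]
On $\Omega_1$, for $Q$ as in \eqref{eq:SQ}, the right side is $\gtrsim\eta^2$ by \eqref{eq:bessel}. Since $\eta^q\le b$, the conditional Paley--Zygmund inequality gives $\mathcal E_Q(0)\gtrsim\eta^q$. By subadditivity, $\mathcal E_Q(x_j)\ge\mathcal E_Q(0)-K_Tp_j$. Finally, $\#J_3\ge N/2$. So on $\Omega_0\cap\Omega_1$, \eqref{eq:good3} gives
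\[
\frac1k\sum_j|y_jQ|^q\ge\ell^{-K_T}\frac{N\eta^q}k-K_T\ge N^{\eps/2}. \qedhere
\]
\end{proof}

\begin{thm}\label{thm:lower}
Let Assumptions \ref{a1}--\ref{a3} hold. Let $0<q<1$, let $\beta>0$ satisfy \eqref{eq:beta}, and put $k=\lfloor N^\beta\rfloor$. Then
\[
\liminf_{N\to\infty}\frac{\lambda_1^N+\dots+\lambda_k^N}k\ge\gamma(q).
\]
\end{thm}

\begin{proof}
We claim that for each integer $T\ge1$, for large $N$ and for every $X$ of rank $k$,
\begin{equation}\label{eq:drift}
\EE\log\frac{V(\Psi(T)X)}{V(X)}\ge q\gamma(q)T-K,
\end{equation}
with $K$ independent of $T$. The ratio does not change when $X$ is replaced by $XG$, so we may assume that $X$ is normalized. Put $X'=\Psi(T)X$. By Lemma \ref{lem:vol}(b) and (c),
\begin{equation}\label{eq:floor}
U_m(X')\ge N^{-2}\|\Psi(T)^{-1}\|^{-q}\qquad\text{for all }m .
\end{equation}
By Lemma \ref{lem:crude}, the negative part of $\log V(X')$ thus has $L^2$ norm $O(\log N)$. Its integral over the complement of $\Omega_0$ is therefore $o(1)$.

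Now work on $\Omega_0$, and put $\rho=\lceil k/\ell\rceil$. By Lemma \ref{lem:rank}, $\rank(X'-\Psi^hX)\le\rho$ for large $N$. Lemma \ref{lem:vol}(d), the last bound in \eqref{eq:good1} and Lemma \ref{lem:noloss} give
\[
U_{m+\rho}(X')\ge U_m(Y)-N^{-\delta/10}\ge\tfrac12U_m(Y),\qquad\rho<m\le k-\rho .
\]
For the first $2\rho$ indices, \eqref{eq:floor} gives $U_m(X')\ge N^{-3}$, and $\rho\log N\le2k$. By Lemma \ref{lem:vol}(c),
\begin{equation}\label{eq:sum}
\log V(X')\ge-K+\frac1k\sum_{\rho<m\le k-\rho}\log U_m(Y).
\end{equation}
We also have $\frac1k\sum_{m\le k}\log(m/k)\ge-1$.

Suppose first that $\varrho\le1/T$. In \eqref{eq:sum}, use the second bound of Lemma \ref{lem:noloss} for $m\ge2k/T$, and the first bound for the remaining indices, of which there are at most $2k/T$. This gives $\log V(X')\ge q\gamma(q)T-K$ on $\Omega_0$.

Suppose next that $\varrho>1/T$. Lemma \ref{lem:noloss} gives $\log V(X')\ge-KT$ on $\Omega_0$. On $\Omega_0\cap\Omega_1$, Lemma \ref{lem:gain} improves this to $\log V(X')\ge-KT+c_T\log N$. Since $\PP(\Omega_0\cap\Omega_1)\ge c_T$, the expectation tends to $+\infty$ with $N$, uniformly in such $X$. This proves \eqref{eq:drift}.

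Apply \eqref{eq:drift} on successive intervals of length $T$, using the independence of the increments. We get
\[
\EE\log V(\Psi(lT)X)\ge\log V(X)+l\big(q\gamma(q)T-K\big).
\]
By Lemma \ref{lem:vol}(a), the left side is at most $\frac qk\EE\log\|\wedge^k\Psi(lT)\|$ plus a constant independent of $l$. Letting $l\to\infty$ and using \eqref{eq:FK}, we obtain $\frac1k\sum_{j\le k}\lambda_j^N\ge\gamma(q)-K/(qT)$. Now let $N\to\infty$, and then $T\to\infty$.
\end{proof}

\section{Limit of the Spectrum and Consequences for Control}

\subsection{Lyapunov Spectrum and Unstable Dimension}

The two bounds match. The following theorem, our main result, answers Problem \ref{pro} up to a factor $N^{o(1)}$ for every level strictly between $\gamma(0)$ and $\gamma(1)$.

\begin{thm}\label{thm:main}
Let Assumptions \ref{a1}--\ref{a3} hold.

\textup{(a)} If $0<\alpha<1$ and the integers $k_N$ satisfy $k_N=N^{\alpha+o(1)}$, then
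\[
\lim_{N\to\infty}\lambda^N_{k_N}=\gamma\Big(\frac{1-\alpha}{1+(r-1)\alpha}\Big).
\]

\textup{(b)} If $\gamma(0)<v<\gamma(1)$, there is a unique $\kappa\in(0,1)$ with $\gamma(\kappa)=v$, and
\[
\lim_{N\to\infty}\frac{\log\#\{k:\lambda_k^N>v\}}{\log N}=\lim_{N\to\infty}\frac{\log\sum_k(\lambda_k^N-v)^+}{\log N}=\frac{1-\kappa}{1+(r-1)\kappa}.
\]
\end{thm}

\begin{proof}
(a) Let $\phi_r(\alpha)<q<1$ and $v>\gamma(q)$. Then $\phi_r(q)<\alpha$, and Theorem \ref{thm:upper} gives
\[
(\lambda^N_{k_N}-v)^+\le Kk_N^{-1}N^{\phi_r(q)}\log N\to0.
\]
Hence $\limsup\lambda^N_{k_N}\le\gamma(q)$.

Now let $0<q<\phi_r(\alpha)$. Choose $\beta\in(\alpha,\phi_r(q))$ satisfying \eqref{eq:beta}, and put $k=\lfloor N^\beta\rfloor$. The exponents are ordered and bounded by $K$, so
\[
\frac1k\sum_{j\le k}\lambda_j^N\le\lambda_{k_N}^N+\frac{2Kk_N}k .
\]
Theorem \ref{thm:lower} then gives $\liminf\lambda^N_{k_N}\ge\gamma(q)$. Since $\gamma$ is continuous, (a) follows.

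(b) The convex function $q(\gamma(q)-v)$ tends to $0$ as $q\downarrow0$, is negative for small $q$, and is positive at $q=1$. It therefore has exactly one zero $\kappa\in(0,1)$, with $\gamma<v$ to the left of $\kappa$ and $\gamma>v$ to the right.

If $0<\alpha<\phi_r(\kappa)$, then by (a) the exponent $\lambda^N_{\lfloor N^\alpha\rfloor}$ has a limit greater than $v$. So both the number and the sum in (b) are at least a positive multiple of $N^\alpha$. Conversely, let $0<q<\kappa$ and $\gamma(q)<v'<v$. Both quantities are at most a constant times $\sum_k(\lambda_k^N-v')^+$, which is $O(N^{\phi_r(q)}\log N)$ by Theorem \ref{thm:upper}. Let $\alpha\uparrow\phi_r(\kappa)$ and $q\uparrow\kappa$.
\end{proof}

\begin{rmk}
Suppose that $\gamma(0)<0<\gamma(1)$ and that $A+\bar A$ is Hurwitz. In the uncontrolled mean-field limit, $\EE X(t)$ then decays exponentially. Hence $X(l+1)=\Phi(l+1)\Phi(l)^{-1}X(l)+\xi_l$ with $\EE|\xi_l|^2$ exponentially small. Choosing $q<1$ with $\gamma(q)<0$, we see that $\EE|X(l)|^q$ decays exponentially, and so $X(l)\to0$ exponentially fast almost surely. Nevertheless, by Theorem \ref{thm:main}(b) with $v=0$, the $N$-agent system has $N^{\phi_r(\kappa)+o(1)}$ unstable directions.
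\end{rmk}

\begin{rmk}
Let $n=1$, $A=1/4$ and $\bar A=-1$.

With the noise term $X_i\,dW_i$, we have $\gamma(q)=q/2-1/4$, $\kappa=1/2$ and $r=2$. There are $N^{1/3+o(1)}$ unstable directions.

With the noise term $(X_i+\bar c\bar X)\,dW_i$, for any $\bar c\ne0$, we have $r=1$. There are $N^{1/2+o(1)}$ unstable directions.

Now take $\bar c=0$ and replace $W_i$ by a compensated Poisson process of rate one. Then $\gamma(q)=(2^q-1)/q-3/4$, $\kappa\approx0.22$ and $\phi_2(\kappa)\approx0.63$. This system has the same first and second moments as the first one, so the linear-quadratic theory does not distinguish them.
\end{rmk}

\subsection{Limitations on Control}

In this subsection, Assumptions \ref{a1}--\ref{a3} hold, $\gamma(0)<0<\gamma(1)$, $\gamma(\kappa)=0$ and $\alpha_*=\phi_r(\kappa)$.

The sum of the positive exponents has the usual meaning of an information rate \cite{NEMM,CK}. For a fixed noise path, consider the least number of additive corrections needed to bring every initial state in the unit ball back to the unit ball at time $t$. It is the covering number of an ellipsoid, and equals $\prod_j\max(1,\sigma_j(\Psi(t)))$ up to factors bounded independently of $t$. Its exponential rate is $\sum_k(\lambda_k^N)^+$, which is $N^{\alpha_*+o(1)}$ by Theorem \ref{thm:main}.

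The same exponent limits the most direct way of steering the mean, which is to send one input to all the agents.

\begin{cor}
Let $0<3\eps<\alpha_*$. In \eqref{eq:ctrl}, let $X(0)$ be a standard Gaussian vector independent of the noise. Let $u_1=\dots=u_N$ be constant on each interval $(l\Delta,(l+1)\Delta]$, where $1/\Delta\le N^{\alpha_*-3\eps}$. Its value there may be any measurable function of $X(0)$ and of all the noise up to time $l\Delta$. Then, for large $N$ and $t=\lceil N^\eps\rceil$, every such control satisfies
\[
\EE\log|X(t)|\ge cN^\eps .
\]
\end{cor}

\begin{proof}
By linearity, $X(t)-\Psi(t)X(0)$ lies in the span of the responses to unit inputs on the sampling intervals. This subspace depends only on the noise. Its dimension is less than some deterministic $j\le KN^{\alpha_*-2\eps}$. Let $Q$ project onto its orthogonal complement, and let $e$ be a top right singular vector of $Q\Psi(t)$. Then
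\[
|X(t)|\ge|Q\Psi(t)X(0)|\ge\sigma_j(\Psi(t))\,|\langle e,X(0)\rangle|,
\]
and $\langle e,X(0)\rangle$ is a standard normal variable.

Put $k=\lfloor N^{\alpha_*-\eps}\rfloor$. By Theorem \ref{thm:main}(a), $\lambda_k^N\ge c$ for large $N$. So \eqref{eq:FK} gives
\[
ckt\le\EE\log\|\wedge^k\Psi(t)\|\le j\,\EE\log\|\Psi(t)\|+(k-j)\,\EE\log\sigma_j(\Psi(t)).
\]
By Lemma \ref{lem:crude}, $\EE\log\|\Psi(t)\|\le Kt$ for large $N$. Since $j/k\to0$, we conclude that $\EE\log\sigma_j(\Psi(t))\ge ct/2$, and the claim follows.
\end{proof}

The corollary is a necessary condition only. We do not claim that a sampling frequency of order $N^{\alpha_*}$ suffices for stabilization.

\end{document}
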